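\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times,fullpage,hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\dG}{\delta_{\mathrm{G}}}
\newcommand{\dc}{\delta_{\mathrm{const}}}
\newcommand{\mypar}[1]{\smallskip\noindent\textbf{#1:}}
\DeclareMathOperator{\Bern}{Bern}
\DeclareMathOperator{\Binom}{Binom}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Sharp Privacy Analysis for Truncated Poisson Sampling}
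\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyze truncated Poisson sampling without revealing whether the batch was full. For Gaussian queries of sensitivity one we obtain the exact worst-case privacy curve, which proves a conjecture of Ganesh. For vector sums we obtain a further improvement that is optimal for large batches, and the exact Gaussian limit under adaptive composition.
\end{abstract}

\section{Introduction}

DP-SGD is usually analyzed with Poisson sampled batches, while training systems limit the batch size to some $B$. Truncated Poisson sampling meets this limit by discarding examples from a batch that is too large. Chua et al.\ \cite{CGK} account for truncation by adding a multiple of its probability to $\delta$. Ganesh \cite{Gan} instead tells the adversary whether the other examples already fill the batch. If they do, the sensitive example can only enter by displacing one of them, so the sensitivity doubles. Under add-remove adjacency the resulting bound is tight when truncation never or always happens, and \cite{Gan} conjectures that it can be slightly improved in between.

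To our knowledge this is still the best analysis of the mechanism. Dong and Ganesh \cite{DG} adapt it to another sampler. Feldman, McMillan and Talwar \cite{FMT} use it as their baseline, and avoid the doubling by changing the mechanism to include dummy examples. Batches of fixed size are studied in \cite{ZDW,LRKS,Bok}.

In this note we leave the mechanism unchanged and prove three results, each for all three adjacencies of \cite{Gan}.
\begin{itemize}
\item For all parameters, we find the exact worst-case privacy curve over queries of sensitivity one (Theorems~\ref{thm:ar} and~\ref{thm:zo}). It is never above the bound of \cite{Gan}. Under add-remove adjacency it is a strict improvement throughout the intermediate regime, and as $\delta\to0$ it halves the one-step $\epsilon$.
\item For vector sums with large batches, we show that a nearly worst-case dataset has all other examples equal to one unit vector, with errors that do not depend on the dimension (Theorem~\ref{thm:large}). This determines the optimal curve up to a vanishing error.
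\item We find the exact limit of the privacy curve under adaptive composition (Theorem~\ref{thm:comp}). For example, take add-remove adjacency, noise multiplier $1$, and $1\%$ of batches full. Truncation then raises the variance of the limiting privacy loss by about $3\%$, where \cite{Gan} charges about $30\%$.
\end{itemize}

\section{Problem Statement}

A dataset is a list of vectors in the unit ball of $\R^d$, with $d$ arbitrary. The mechanism $\calM_{B,p,\sigma}$ puts each example in a batch $S$ independently with probability $p$. If $|S|>B$, it keeps $B$ members of $S$ chosen uniformly at random. Its output is $\sum_{\bx\in S}\bx+\bz$ with $\bz\sim N(\zero,\sigma^2\mathbb I)$.

We also consider the mechanism that outputs $f(S)+\bz$ for a \emph{sensitivity-one query} $f$, meaning that $\|f(S\cup\{\bx\})-f(S)\|_2\le1$ and $f(S\cup\{\zero\})=f(S)$ for all $S,\bx$. The sum is one such query.

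\begin{definition}
Let $m=n-1$ and $D=(\bx,\bv_1,\dots,\bv_m)$. We call the $\bv_j$ the \textbf{common examples}. The ordered pair $D,D'$ is adjacent under
\begin{itemize}
\item \textbf{add-remove} if $D'=(\bv_1,\dots,\bv_m)$;
\item \textbf{zero-out} if $D'=(\bx',\bv_1,\dots,\bv_m)$ with $\bx'=\zero$;
\item \textbf{replace-one} if $D'=(\bx',\bv_1,\dots,\bv_m)$ with $\|\bx'\|_2\le1$.
\end{itemize}
\end{definition}

As in \cite{Gan}, the size $n$ is part of the adjacency. We assume $0<p\le1$ and $1\le B\le m$, so that truncation can occur.

\subsection{Dominating Pairs}

A \emph{test} is a measurable function $\phi$ with values in $[0,1]$, and $P(\phi)$ is its expectation under $P$. We write $\gamma=e^\epsilon$ throughout.

\begin{definition}
The \textbf{privacy curve} of $P,Q$ is $\delta_{P,Q}(\epsilon)=\sup_\phi\,[P(\phi)-\gamma Q(\phi)]$, for $\epsilon\in\R$. We write $\delta^*(\epsilon)$ for the supremum of the curves of $\calM_{B,p,\sigma}(D),\calM_{B,p,\sigma}(D')$ over adjacent $D,D'$ in all dimensions. A pair $P,Q$ is a \textbf{dominating pair} for $\calM_{B,p,\sigma}$ if $\delta_{P,Q}\ge\delta^*$.
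\end{definition}

Since $\delta_{Q,P}(\epsilon)=\gamma\,\delta_{P,Q}(-\epsilon)+1-\gamma$, a bound for all real $\epsilon$ covers both orders of the datasets. By \cite{ZDW}, a function of $\gamma\ge0$ is the curve of some pair exactly when it is convex, nonincreasing, equal to $1$ at $0$, and at least $(1-\gamma)_+$. In particular a supremum of curves is a curve, so we may specify a dominating pair by its curve.

Let $\Phi$ be the standard normal distribution function and $G(t)=\Phi(t/\sigma)$. We use the following standard fact about Gaussian trade-off functions (see \cite{DRS}).

\begin{lemma}\label{lem:np}
Let $U,V$ be random vectors, independent of $\bz$, with $\|U-V\|_2\le1$ almost surely. If $\E\phi(U+\bz)=G(t)$, then $G(t-1)\le\E\phi(V+\bz)\le G(t+1)$.
\end{lemma}
\begin{proof}
For deterministic $U,V$ the upper bound is the Neyman--Pearson lemma. The map $\alpha\mapsto G(G^{-1}(\alpha)+1)$ is concave, so Jensen's inequality gives it in general. For the lower bound, exchange $U$ and $V$.
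\end{proof}

\section{Our Analysis}

Let $s\sim\Binom(m,p)$ count the common examples sampled before truncation, and set
\[
b_k=\Pr[s=k],\qquad \tau=\Pr[s\ge B],\qquad q=p\,\E\Big[\frac{B}{s+1}\,\Big|\,s\ge B\Big]<p .
\]
Let $\mu_k$ be the law of the output on a uniformly random batch of $k$ common examples. Let $\mu_k^{\bu}$ be its law when $\bu$ is added to that batch, so $\mu_k^{\zero}=\mu_k$. Conditioning on $s$, as in \cite[Lemma 3.2]{Gan}, shows that the output on $D$ has law
\begin{equation}\label{eq:P}
P=\sum_{k<B}b_k\big[(1-p)\mu_k+p\mu_k^{\bx}\big]+\tau\big[(1-q)\mu_B+q\mu_{B-1}^{\bx}\big].
\end{equation}
The law $Q$ of the output on $D'$ is $\sum_{k<B}b_k\mu_k+\tau\mu_B$ under add-remove. Under the other adjacencies it is \eqref{eq:P} with $\bx'$ in place of $\bx$.

Write $N_r(\bu)=(1-r)N(\zero,\sigma^2\mathbb I)+rN(\bu,\sigma^2\mathbb I)$. The three theorems of \cite{Gan} state that $\delta^*$ is at most
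\[
\dG=(1-\tau)\,\delta_{N_p(1),N_p(-a)}+\tau\,\delta_{N_q(2),N_q(-a')},
\]
where $(a,a')$ is $(0,0)$ for add-remove, $(0,1)$ for zero-out and $(1,2)$ for replace-one.

\subsection{Add-Remove Adjacency}

The bound $\dG$ lets the adversary use one test on full batches and an unrelated test on the others. In reality a single test is used, and it must behave similarly on batches of similar size. The next theorem quantifies this exactly.

\begin{theorem}\label{thm:ar}
Given $n,p,B,\sigma$ and $\epsilon\in\R$, let
\[
\psi(t)=pG(t+1)-(\gamma-1+p)G(t),\qquad
\theta(t)=\max_{t'=t\pm1}\big[qG(t+1)-(\gamma-1+q)G(t')\big],
\]
\begin{equation}\label{eq:bar}
\bar\delta(\epsilon)=\sup_{t\in\R}\Big\{\tau\,\theta(t)+\sum_{k=0}^{B-1}b_k\max_{|u-t|\le B-1-k}\psi(u)\Big\}.
\end{equation}
Under add-remove adjacency:
\begin{enumerate}
\item[(a)] $\bar\delta(\epsilon)$ equals the supremum of $\delta_{P,Q}(\epsilon)$ over all sensitivity-one queries and adjacent datasets. In particular, it is the curve of a dominating pair for $\calM_{B,p,\sigma}$.
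\item[(b)] $\bar\delta\le\dG$. If $p<1$, the inequality is strict for all but at most two values of $\gamma>1-p$.
\item[(c)] If $p<1$, then as $\epsilon\to\infty$,
\[
\log\delta^*(\epsilon)\sim\log\bar\delta(\epsilon)\sim-\sigma^2\epsilon^2/2,\qquad\text{while}\qquad\log\dG(\epsilon)\sim-\sigma^2\epsilon^2/8 .
\]
\end{enumerate}
\end{theorem}

For $\gamma\le1-p$ both bounds equal $1-\gamma$, the least value that any curve can take.

\begin{proof}
(a) Fix a query, adjacent datasets and a test $\phi$. The tests that are almost everywhere $0$ or almost everywhere $1$ correspond to $t\to-\infty$ and $t\to\infty$ in \eqref{eq:bar}. For any other test, define $t_k\in\R$ by $\mu_k(\phi)=G(t_k)$. A uniform batch of size $k+1$ can be formed by adding one example to a uniform batch of size $k$. So Lemma~\ref{lem:np} gives $|t_{k+1}-t_k|\le1$, and it also gives $\mu_k^{\bx}(\phi)\le G(t_k+1)$. By \eqref{eq:P},
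\begin{equation}\label{eq:chain}
P(\phi)-\gamma Q(\phi)\le\sum_{k<B}b_k\psi(t_k)+\tau\big[qG(t_{B-1}+1)-(\gamma-1+q)G(t_B)\big].
\end{equation}
Put $t=t_{B-1}$. The bracket is monotone in $t_B$, so it is at most $\theta(t)$. Since $|t_k-t|\le B-1-k$, the right side is at most $\bar\delta(\epsilon)$.

For the converse, $\psi'/G'$ is strictly decreasing. Hence $\psi$ increases up to some $t^*\in[-\infty,\infty]$ and decreases afterwards. Given $t$, for $k<B$ let $t_k$ be the point within distance $B-1-k$ of $t$ that is nearest to $t^*$. Let $t_B=t\pm1$ attain $\theta(t)$. These points attain all the inner maxima in \eqref{eq:bar}, and consecutive ones differ by at most $1$. Take $\bx\neq\zero$ and common examples different from $\bx$ and $\zero$. Let $k(S)$ count the members of $S$ other than $\bx$ and $\zero$. Then
\[
f(S)=t_{\min\{k(S),B\}}+\mathbf 1[\bx\in S]
\]
has sensitivity one, and the test $\mathbf 1[y>0]$ gives equality in \eqref{eq:chain}.

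(b) Threshold tests are optimal for both pairs in $\dG$, so $\dG=(1-\tau)\sup\psi+\tau\sup\theta\ge\bar\delta$. Now let $p<1$ and $\gamma>1-p$. Then $b_{B-1}>0$, and
\begin{equation}\label{eq:tstar}
t^*=-\tfrac12-\sigma^2\log\big(1+(\gamma-1)/p\big)
\end{equation}
is finite. The $k=B-1$ term of \eqref{eq:bar} is $b_{B-1}\psi(t)$, so $\bar\delta=\dG$ is possible only if $t^*$ also maximizes $\theta$. If $\gamma\le1-q$, then $\theta$ is strictly increasing and this fails. Otherwise the unique maximizer of $\theta$ is $-\frac{\sigma^2}{2}\log(1+(\gamma-1)/q)$. It equals $t^*$ only when
\[
e^{1/\sigma^2}\big(1+(\gamma-1)/p\big)^2=1+(\gamma-1)/q,
\]
which is a quadratic equation in $\gamma$.

(c) The curve of $N(\Delta,\sigma^2),N(0,\sigma^2)$ at $\epsilon+O(1)$ is $\exp(-(1+o(1))\sigma^2\epsilon^2/2\Delta^2)$. The same follows for $N_r(\Delta),N(0,\sigma^2)$ with fixed $r>0$. This gives the claim for $\dG$. It also gives the lower bound on $\delta^*$, by taking $\bx=1$ and all common examples zero. Finally, for $\gamma>1$, dropping the negative term of $\theta$ shows that
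\[
\delta^*(\epsilon)\le\bar\delta(\epsilon)\le\sum_{k<B}\sup_t\big[G(t+1)-(\gamma-1)b_kG(t)\big].
\]
Each $b_k$ is positive, so each summand is the Gaussian curve with $\Delta=1$ at $\epsilon+O(1)$.
\end{proof}

\mypar{Tightness of the bound} Part (b) proves the add-remove conjecture of \cite{Gan}. By part (c), for fixed parameters with $p<1$ the $\epsilon$ given by $\dG$ is asymptotically twice the true value as $\delta\to0$, while the one given by $\bar\delta$ is asymptotically exact. If $p=1$ or $B=1$, then $\bar\delta=\delta^*$ for every $\epsilon$. Indeed, only $k=B-1$ and $k=B$ occur in these cases, so the extremal query is, up to a constant, the sum with $\bx=1$ and all $\bv_j=t_B-t_{B-1}$.

On the other hand, fix $p<1$, $\sigma$ and $\epsilon\ge0$, and let $n\to\infty$ with $B/np\to1$. At the maximizer of $\theta$ only a bounded number of the constraints in \eqref{eq:bar} bind, and each has weight $b_k\to0$. Thus $\dG-\bar\delta\to0$. By part (a), a gain that persists in this regime has to use more than the sensitivity of the query. We obtain one in Section~\ref{sec:large}.

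\subsection{Zero-Out and Replace-One Adjacency}

The same formula holds for the other two adjacencies, with different $\psi$ and $\theta$.

\begin{theorem}\label{thm:zo}
Let $a=0$ for zero-out and $a=1$ for replace-one. Define $\bar\delta$ by \eqref{eq:bar} with
\begin{align*}
\psi(t)&=pG(t+1)-\gamma pG(t-a)-(\gamma-1)(1-p)G(t),\\
\theta(t)&=\max_{t'=t\pm1}\big[qG(t+1)-\gamma qG(t-a)-(\gamma-1)(1-q)G(t')\big].
\end{align*}
Then $\bar\delta(\epsilon)$ is the supremum of $\delta_{P,Q}(\epsilon)$ over all sensitivity-one queries and adjacent datasets, and $\delta^*\le\bar\delta\le\dG$.
\end{theorem}
\begin{proof}
The upper bound is proved as in Theorem~\ref{thm:ar}(a), using also $\mu_k^{\bx'}(\phi)\ge G(t_k-a)$. The ratio $\psi'/G'$ is again strictly decreasing, so the same construction attains the bound. For replace-one, take $\bx'$ different from $\zero$, $\bx$ and the common examples, leave it out of the count $k(S)$, and subtract $\mathbf 1[\bx'\in S]$ from $f$.

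To compare with $\dG$, note that $\psi(t)$ is the value of a threshold test for $N_p(1),N_p(-a)$. Also $t+1\le t'+2$ and $t-a\ge t'-1-a$. So $\theta(t)$ is at most the value of a threshold test for $N_q(2),N_q(-1-a)$.
\end{proof}

\mypar{Tightness of the bound} Again $\bar\delta=\delta^*$ when $p=1$ or $B=1$. For $p=1$ and replace-one, this recovers the known curve for fixed-size batches \cite{ZDW}. For $p=1$ and zero-out, it shows that $\delta^*$ is the larger of the curves of $N_q(2),N_q(1)$ and of $N(0,\sigma^2),N_q(1)$. These are the two pairs that \cite[Section 3.2]{Gan} conjectures to be extremal.

\subsection{Vector Sums with Large Batches}\label{sec:large}

From now on the query is the sum, and the adjacency is any of the three. A full batch has sensitivity close to $2$ only if the common examples point against $\bx$. But in that case, when the batch is not full, its random size hides $\bx$. So the two worst cases in $\dG$ should not occur together. We now determine the trade-off between them.

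\begin{definition}\label{def:const}
A \textbf{configuration} $\xi=(\bv,\bx,\bx')$ consists of unit vectors $\bv,\bx$ and a vector $\bx'$. Here $\bx'=\bv$ for add-remove, $\bx'=\zero$ for zero-out, and $\bx'$ is any unit vector for replace-one.
\begin{itemize}
\item $P_\xi,Q_\xi$ are the output laws on $D,D'$ when every common example equals $\bv$. (Under add-remove they do not involve $\bx'$.)
\item $P_\xi^\infty$ draws from $N_p(\bx)$ reduced modulo $\Z\bv$ with probability $1-\tau$, and from $N_q(\bx-\bv)$ with probability $\tau$. It also reveals which case occurred. $Q_\xi^\infty$ is the same with $\bx'$ in place of $\bx$.
\end{itemize}
We set $\dc=\sup_\xi\delta_{P_\xi,Q_\xi}$ and $\delta_\infty=\sup_\xi\delta_{P_\xi^\infty,Q_\xi^\infty}$.
\end{definition}

For add-remove and zero-out, these suprema are over a single angle in the plane. For replace-one they are over three angles. Below, $C$ denotes absolute constants and $C_\sigma$ denotes constants depending only on $\sigma$.

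\begin{theorem}\label{thm:large}
Suppose $B\le m/2$ and $\lambda:=\min\{B,mp\}\ge2$. Let $A=|\gamma-1|+2p$. Let $M=3+\sigma\sqrt{2\pi}$ for add-remove and zero-out, and $M=e^{1/2\sigma^2}(3+\sigma\sqrt{2\pi})$ for replace-one. For every $\epsilon\in\R$:
\begin{enumerate}
\item[(a)] $\dc(\epsilon)\le\delta^*(\epsilon)\le\dc(\epsilon)+A\big(M/\sqrt\lambda+2e^{-\lambda/8}\big)$.
\item[(b)] Suppose also $B\ge mp$. If $\beta\in(0,1)$ and $\kappa:=C_\sigma\lambda^{-1/4}\sqrt{\log(\lambda/\beta)}\le1/2$, then
\[
\delta^*(\epsilon+3\kappa)\le(1+2\kappa)\,\dc(\epsilon)+2(1+\gamma)\beta .
\]
This also holds when the order of the datasets is reversed in both curves.
\item[(c)] $|\delta^*(\epsilon)-\delta_\infty(\epsilon)|\le C_\sigma A\sqrt{\log\lambda/\lambda}$.
\end{enumerate}
\end{theorem}

Parts (a) and (c) control the bulk of the curve, where $|\gamma-1|$ and $\delta$ are of order $p$. Part (b) controls the tail, since $\kappa\to0$ as long as $\log(1/\beta)=o(\sqrt\lambda)$.

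\begin{proof}
The lower bound in (a) is immediate. For the upper bounds, fix adjacent $D,D'$. Append a coordinate that gives every example norm one, except that $\bx'$ stays $\zero$ under zero-out. Deleting this coordinate from the output is post-processing, so we may assume that the examples already have these norms. Let $\xi_j$ be the configuration with $\bv=\bv_j$ and the given differing examples. We will turn a test for $P,Q$ into tests for $P_{\xi_j},Q_{\xi_j}$ that do almost as well on average over $j$.

The first step says that a bounded function of a random subset depends little on a typical element. These are standard level-one inequalities, and the second follows the entropy argument of \cite{IMR}.

\begin{lemma}\label{lem:slice}
Let $2\le k\le m/2$, let $I$ be a uniform $k$-subset of $[m]$, and let $F(I)\in[0,1]$ have mean $g$. Put $g_j^1=\E[F\mid j\in I]$ and $g_j^0=\E[F\mid j\notin I]$. Then for all $\beta\in(0,1)$,
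\[
\frac1m\sum_j|g_j^1-g_j^0|\le\frac1{\sqrt{2(k-1)}},\qquad
\frac1m\sum_j\Big(\sqrt{g_j^1}-\sqrt{g_j^0}\Big)^2\le\frac2k\Big(g\log\frac{\sqrt{8k}}\beta+\beta\Big).
\]
\end{lemma}
\begin{proof}
Let $\rho=k/m$ and let $e_j\in\{\pm1\}$ be the sign of $g_j^1-g_j^0$. By Cauchy--Schwarz and the variance formula for sampling without replacement,
\[
\rho(1-\rho)\sum_j|g_j^1-g_j^0|=\Cov\Big(F,\sum_{j\in I}e_j\Big)\le\frac12\sqrt{\frac{k(m-k)}{m-1}} .
\]
The first claim follows because $m^2/((m-1)k(m-k))\le2/(k-1)$.

For the second, assume $g>0$ and reweight the law of $I$ by $F/g$. The new law includes $j$ with probability $\rho_j=\rho g_j^1/g$, and $1-\rho_j=(1-\rho)g_j^0/g$. Since $\Pr[\Binom(m,\rho)=k]\ge1/\sqrt{8k}$ \cite[Lemma 17.5.1]{CT}, its density with respect to $\Bern(\rho)^{\otimes m}$ is at most $\sqrt{8k}/g$. Relative entropy with respect to a product measure is superadditive, so
\[
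\sum_j\KL\big(\Bern(\rho_j)\,\|\,\Bern(\rho)\big)\le\log(\sqrt{8k}/g).
\]
The $j$th term is at least $(\sqrt{\rho_j}-\sqrt\rho)^2+(\sqrt{1-\rho_j}-\sqrt{1-\rho})^2$. After multiplication by $g$, this is
\[
\rho\Big(\sqrt{g_j^1}-\sqrt g\Big)^2+(1-\rho)\Big(\sqrt{g_j^0}-\sqrt g\Big)^2\ge\rho(1-\rho)\Big(\sqrt{g_j^1}-\sqrt{g_j^0}\Big)^2 .
\]
Now use $m\rho(1-\rho)\ge k/2$ and $g\log(\beta/g)\le\beta$.
\end{proof}

Let $W$ be the set of integers in $[\lambda/2,\min\{B-1,2\lambda\}]$, which is nonempty. Let $W^+=W\cup\{B\}$ if $B-1\in W$, and $W^+=W$ otherwise. In the second case $B-1>2\lambda$, so $\lambda=mp$. In both cases Chernoff bounds give
\begin{equation}\label{eq:bad}
\Pr[\min\{s,B\}\notin W^+]\le2e^{-\lambda/8}.
\end{equation}
The shifts $\bu$ that occur in $P,Q$ are $\zero,\bx$ and, for replace-one, $\bx'$. They lie within distance $R$ of a point $\bo$, where $(\bo,R)=(\bx/2,1/2)$ for add-remove and zero-out, and $(\bo,R)=(\zero,1)$ for replace-one. Set
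\[
\omega_\ell=\exp\big((2R|\ell|-\ell^2)/2\sigma^2\big),\qquad \ell\in\Z .
\]
Comparison with a Gaussian integral gives $\sum_\ell\omega_\ell\le M$.

\begin{lemma}\label{lem:sim}
For every test $\phi$ there are tests $\phi_1,\dots,\phi_m$ with the following property. Let $\tilde\mu_K^{\bu}=\frac1m\sum_j\E\phi_j(K\bv_j+\bu+\bz)$. Then for all $K\in W^+$, all $\bu$ with $\|\bu-\bo\|_2\le R$, and all $\beta\in(0,1)$,
\begin{align}
|\mu_K^{\bu}(\phi)-\tilde\mu_K^{\bu}|&\le M/\sqrt\lambda,\label{eq:sim1}\\
\Big(\sqrt{\mu_K^{\bu}(\phi)}-\sqrt{\tilde\mu_K^{\bu}}\Big)^2&\le\frac{C_\sigma\log(\lambda/\beta)}\lambda\sum_{k\in W\cup\{K\}}\sqrt{\omega_{K-k}}\,\big(\mu_k^{\bu}(\phi)+\beta\big).\label{eq:sim2}
\end{align}
\end{lemma}
\begin{proof}
The test $\phi_j$ estimates how many copies of $\bv_j$ are present, replaces them by random common examples, and applies $\phi$. Formally, let $S_{k,j}$ be the sum of $\bv_i$ over a uniform $k$-subset of $[m]\setminus\{j\}$. Let $\hat k_j(\by)$ be the element of $W$ nearest to $\lfloor\langle\by-\bo,\bv_j\rangle\rfloor$, and put
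\[
h_j(k,\by)=\E\phi(\by-k\bv_j+S_{k,j}),\qquad\phi_j(\by)=h_j(\hat k_j(\by),\by).
\]
Take $j$ uniform in $[m]$, $Y=K\bv_j+\bu+\bz$ and $\hat k=\hat k_j(Y)$. Then $\mu_K^{\bu}(\phi)=\E h_j(K,Y)$ and $\tilde\mu_K^{\bu}=\E h_j(\hat k,Y)$.

We pass from $K$ to $\hat k$ one step at a time. Let $E_k$ be the event $\min\{K,\hat k\}<k\le\max\{K,\hat k\}$. It can occur only for $k\in W\cup\{K\}$ with $k>\min W$, and the sums below are over these $k$. They satisfy $\lambda/2+1\le k\le\min\{3\lambda,m/2\}$. Let $g_{k,j}^1(\by),g_{k,j}^0(\by)$ be the conditional means of Lemma~\ref{lem:slice} for $F(I)=\phi(\by+\sum_{i\in I}\bv_i)$. Then
\[
h_j(k-1,Y)=g_{k,j}^1(Y-k\bv_j),\qquad h_j(k,Y)=g_{k,j}^0(Y-k\bv_j).
\]
For $\alpha\in\{1,2\}$ let $\Delta_{k,j}=|(g_{k,j}^1)^{1/\alpha}-(g_{k,j}^0)^{1/\alpha}|^\alpha$. Telescoping and the triangle inequality in $L^\alpha$ give
\begin{equation}\label{eq:tele}
\big|\mu_K^{\bu}(\phi)^{1/\alpha}-(\tilde\mu_K^{\bu})^{1/\alpha}\big|\le\sum_k\Big(\E\big[\mathbf 1_{E_k}\Delta_{k,j}(Y-k\bv_j)\big]\Big)^{1/\alpha}.
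\end{equation}

Lemma~\ref{lem:slice} does not apply yet, because the point $Y-k\bv_j$ depends on $j$. We remove this dependence by a change of measure. Write $\ell=K-k$ and $Y-k\bv_j=\bu+\bz'$, so that $\bz'=\bz+\ell\bv_j$. Put $\zeta=\langle\bz',\bv_j\rangle$. Given $j$, the density of $\bz'$ with respect to $N(\zero,\sigma^2\mathbb I)$ is $\exp((2\ell\zeta-\ell^2)/2\sigma^2)$. Also
\[
\langle Y-\bo,\bv_j\rangle=k+\langle\bu-\bo,\bv_j\rangle+\zeta .
\]
On the event $E_k$:
\begin{itemize}
\item If $\ell>0$, then $\hat k<k\le\max W$. So $\langle Y-\bo,\bv_j\rangle<k$, and $\zeta\le R$.
\item If $\ell<0$, then $\hat k\ge k>\min W$. So $\langle Y-\bo,\bv_j\rangle\ge k$, and $\zeta\ge-R$.
\end{itemize}
Thus the density is at most $\omega_\ell$ on $E_k$, and this is also true for $\ell=0$. Therefore
\[
\E\big[\mathbf 1_{E_k}\Delta_{k,j}(Y-k\bv_j)\big]\le\omega_{K-k}\,\E_{\bz}\Big[\frac1m\sum_j\Delta_{k,j}(\bu+\bz)\Big].
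\]
By Lemma~\ref{lem:slice}, the last expectation is at most $1/\sqrt\lambda$ for $\alpha=1$. For $\alpha=2$ it is at most $C\lambda^{-1}\log(\lambda/\beta)(\mu_k^{\bu}(\phi)+\beta)$. Substituting in \eqref{eq:tele} gives \eqref{eq:sim1}, and gives \eqref{eq:sim2} after Cauchy--Schwarz with weights $\sqrt{\omega_{K-k}}$.
\end{proof}

Let $\tilde P=\frac1m\sum_jP_{\xi_j}(\phi_j)$ and $\tilde Q=\frac1m\sum_jQ_{\xi_j}(\phi_j)$. These numbers are obtained from $P(\phi)$ and $Q(\phi)$ by replacing each $\mu_K^{\bu}(\phi)$ with $\tilde\mu_K^{\bu}$.

\emph{Proof of (a).} Given $\min\{s,B\}$, the signed measure $P-\gamma Q$ combines three of the $\mu_K^{\bu}$ with coefficients $(1-r)(1-\gamma)$, $r$ and $-\gamma r$, where $r\in\{p,q\}$. Their absolute values sum to at most $A$. When $\min\{s,B\}\in W^+$, all the indices $K$ involved lie in $W^+$. So \eqref{eq:bad} and \eqref{eq:sim1} give
\begin{equation}\label{eq:avg}
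\delta_{P,Q}(\epsilon)\le\frac1m\sum_j\delta_{P_{\xi_j},Q_{\xi_j}}(\epsilon)+A\big(M/\sqrt\lambda+2e^{-\lambda/8}\big).
\end{equation}

\emph{Proof of (b).} Now $\lambda=mp$ and $p\le1/2$. The ratio $b_k/b_{k-1}=\frac{(m-k+1)p}{k(1-p)}$ lies in $[1/6,4]$ when $k-1,k\in W^+$. For $k>B$ it is at most $\lambda/k$. Bounding the first $\lceil\sqrt\lambda\rceil$ terms of $\tau=\sum_{k\ge B}b_k$ by $b_B$ and the rest by a geometric series gives $b_B\le\tau\le4\sqrt\lambda\,b_B$.

Write the part of $P$ with $\min\{s,B\}\in W^+$ as $\sum w_{K,\bu}\mu_K^{\bu}$. Here $K$ ranges over $W^+$ for the terms without the differing example, and over $W$ for the terms with it. By \eqref{eq:P} and the estimates above, within each of these two groups
\[
w_{K,\bu}\le C\sqrt\lambda\,6^{|K-k|}\,w_{k,\bu}.
\]
Let $g=\sum w_{K,\bu}\mu_K^{\bu}(\phi)$ and $\tilde g=\sum w_{K,\bu}\tilde\mu_K^{\bu}$. The triangle inequality in weighted $\ell_2$, together with \eqref{eq:sim2} and $\sum_\ell6^{|\ell|}\sqrt{\omega_\ell}\le C_\sigma$, gives
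\[
(\sqrt g-\sqrt{\tilde g})^2\le\sum w_{K,\bu}\Big(\sqrt{\mu_K^{\bu}(\phi)}-\sqrt{\tilde\mu_K^{\bu}}\Big)^2\le\frac{C_\sigma\log(\lambda/\beta)}{\sqrt\lambda}(g+\beta).
\]
If the constant in $\kappa$ is large enough, this is at most $(\kappa/3)^2(g+\beta)$, and so $|g-\tilde g|\le\kappa(g+\beta)$. With a large enough constant, $\kappa\le1/2$ also forces $2e^{-\lambda/8}\le\beta/2$. By \eqref{eq:bad}, we get $|P(\phi)-\tilde P|\le\kappa P(\phi)+\beta$. The same argument gives $|Q(\phi)-\tilde Q|\le\kappa Q(\phi)+\beta$. Since $\tilde P-\gamma\tilde Q\le\dc(\epsilon)$,
\[
(1-\kappa)P(\phi)-\gamma(1+\kappa)Q(\phi)\le\dc(\epsilon)+(1+\gamma)\beta .
\]
Divide by $1-\kappa$, and use $\frac{1+\kappa}{1-\kappa}\le e^{3\kappa}$ and $\frac1{1-\kappa}\le1+2\kappa$. The reversed order follows by exchanging $P$ and $Q$ in the last step.

\emph{Proof of (c).} By (a), it is enough to show that for every configuration $\xi$,
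\begin{equation}\label{eq:lim}
|\delta_{P_\xi,Q_\xi}(\epsilon)-\delta_{P_\xi^\infty,Q_\xi^\infty}(\epsilon)|\le C_\sigma A\sqrt{\log\lambda/\lambda}.
\end{equation}
Let $\hat b_k=b_k$ for $0\le k<B$ and $\hat b_k=0$ for all other integers. Then $b_*:=\max_k\hat b_k\le C/\sqrt\lambda$. For $p\le3/4$ this follows from $b_k\le C/\sqrt{mp(1-p)}$, and for $p>3/4$ from Chebyshev's inequality and $B\le m/2$. The sequence $\hat b$ is unimodal, so $\sum_k|\hat b_k-\hat b_{k+\ell}|\le2b_*|\ell|$.

Let $\varphi_{\bu}$ be the density of $N(\bu,\sigma^2\mathbb I)$. Then $\bar\varphi_{\bu}=\sum_{k\in\Z}\varphi_{\bu+k\bv}$ is the density of its reduction modulo $\Z\bv$. Put $k(\by)=\lfloor\langle\by,\bv\rangle\rfloor$. For $\|\bu\|_2\le1$,
\[
\int\Big|\sum_k\hat b_k\varphi_{\bu+k\bv}(\by)-\hat b_{k(\by)}\bar\varphi_{\bu}(\by)\Big|\,d\by\le\E\sum_k|\hat b_k-\hat b_{k+k(\bu+\bz)}|\le2b_*(2+\sigma).
\]
So the density of $P_\xi-\gamma Q_\xi$ is within $2Ab_*(2+\sigma)$ in $L^1$ of $w_1+w_2$, where
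\begin{align*}
w_1(\by)&=\hat b_{k(\by)}\big[(1-p)(1-\gamma)\bar\varphi_{\zero}+p\bar\varphi_{\bx}-\gamma p\bar\varphi_{\bx'}\big](\by),\\
w_2(\by)&=\tau\big[(1-q)(1-\gamma)\varphi_{\zero}+q\varphi_{\bx-\bv}-\gamma q\varphi_{\bx'-\bv}\big](\by-B\bv).
\end{align*}
For add-remove this uses $\bx'=\bv$ and $\bar\varphi_{\bv}=\bar\varphi_{\zero}$. Each level set of $k(\cdot)$ is a fundamental domain for $\Z\bv$, and $\sum_k\hat b_k=1-\tau$. Hence $\int(w_1)_++\int(w_2)_+=\delta_{P_\xi^\infty,Q_\xi^\infty}(\epsilon)$.

This sum differs from $\int(w_1+w_2)_+$ by at most $\int\min\{|w_1|,|w_2|\}$. Let $h=2+\sigma\sqrt{\log\lambda}$. The integral of $|w_1|$ over the slab $|\langle\by,\bv\rangle-B|\le h$ is at most $Ab_*(2h+2)$. The integral of $|w_2|$ outside it is at most $2A\Phi(-\sqrt{\log\lambda})\le A/\sqrt\lambda$. This proves \eqref{eq:lim}.
\end{proof}

\mypar{Tightness of the bound} Every pair in the definition of $\dc$ comes from actual datasets, so no analysis of $\calM_{B,p,\sigma}$ can improve on Theorem~\ref{thm:large} by more than its error terms. We do not determine $\delta^*$ exactly for general finite parameters, and we do not claim that the rates are optimal.

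\subsection{Composition}

Consider $T$ rounds, in each of which an adjacent pair of vector datasets is chosen as a function of the earlier outputs. This includes DP-SGD with clipped gradients. Let $\delta_T^*$ be the supremum, over all such choices, of the privacy curve of the transcript. We work in the scaling that Bu et al.\ \cite{BDLS} use for untruncated sampling, with $B$ chosen so that a constant fraction of batches is full.

\begin{theorem}\label{thm:comp}
Fix $\sigma$. Let $p\to0$, $np\to\infty$ and $Tp^2\to\nu\in(0,\infty)$. Suppose that $(B-np)/\sqrt{np}$ has a finite limit, so that $\tau\to\tau_0\in(0,1)$. Let
\[
\Gamma=\sup_\xi\Big\{(1-\tau_0)\int_{\R^d/\Z\bv}\frac{(\bar\varphi_{\bx}-\bar\varphi_{\bx'})^2}{\bar\varphi_{\zero}}+\tau_0\int_{\R^d}\frac{(\varphi_{\bx-\bv}-\varphi_{\bx'-\bv})^2}{\varphi_{\zero}}\Big\}.
\]
Then for every $\epsilon\in\R$, $\delta_T^*(\epsilon)$ converges to the privacy curve of $N(\sqrt{\nu\Gamma},1),N(0,1)$ at $\epsilon$.
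\end{theorem}

\begin{proof}
For a one-round pair $P,Q$, let $L=dP/dQ$ and $\chi(P,Q)=\E_Q(L-1)^2$. Let $\chi^*$ be the supremum of $\chi(P,Q)$ over adjacent datasets. Since $s/B\to1$ in probability and $\tau_0>0$, we have $q/p\to1$. Also $\lambda\to\infty$, and eventually $p\le1/2$ and $B\le m/2$.

\emph{Third moments.} As in \cite{Gan}, reveal $\min\{s,B\}$ and a random ordering of the common examples whose prefixes form the batches. Up to translation, the conditional pair is $N_r(\bu),N_r(\bu')$ with $r\le p$ and $\|\bu\|_2,\|\bu'\|_2\le2$. By data processing,
\begin{equation}\label{eq:third}
\E_Q|L-1|^3\le\sup_{\bu,\bu'}4p^3\int|\varphi_{\bu}-\varphi_{\bu'}|^3/\varphi_{\zero}^2\le C_\sigma p^3 .
\end{equation}
The pairs $P_\xi^\infty,Q_\xi^\infty$ are post-processings of mixtures of such pairs, so they satisfy \eqref{eq:third} too.

\emph{Second moments.} Let $H(\gamma)=\delta_{P,Q}(\log\gamma)-(1-\gamma)_+$. Taylor's formula gives $\chi(P,Q)=2\int_0^\infty H(\gamma)\,d\gamma$ and $\E_Q|L-1|^3=6\int_0^\infty|\gamma-1|H(\gamma)\,d\gamma$. So the range $|\gamma-1|>hp$ contributes at most $C_\sigma p^2/h$ to $\chi$. On the remaining range, the errors in \eqref{eq:avg} and \eqref{eq:lim} integrate to at most $C_\sigma h(h+2)p^2\sqrt{\log\lambda/\lambda}$. Take $h=\lambda^{1/6}$. The configurations $\xi_j$ in \eqref{eq:avg} do not depend on $\epsilon$, so uniformly over datasets and configurations,
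\[
\chi(P,Q)\le\frac1m\sum_j\chi(P_{\xi_j},Q_{\xi_j})+o(p^2),\qquad\chi(P_\xi,Q_\xi)=\chi(P_\xi^\infty,Q_\xi^\infty)+o(p^2).
\]
Moreover,
\[
\chi(P_\xi^\infty,Q_\xi^\infty)=(1-\tau)p^2\int\frac{(\bar\varphi_{\bx}-\bar\varphi_{\bx'})^2}{(1-p)\bar\varphi_{\zero}+p\bar\varphi_{\bx'}}+\tau q^2\int\frac{(\varphi_{\bx-\bv}-\varphi_{\bx'-\bv})^2}{(1-q)\varphi_{\zero}+q\varphi_{\bx'-\bv}} .
\]
The integrals defining $\Gamma$ are at most $C_\sigma$. Dropping the second term of each denominator therefore bounds this expression by $(\Gamma+o(1))p^2$, uniformly in $\xi$. Fatou's lemma, applied for each fixed $\xi$, gives the matching lower bound on the supremum. Thus $\chi^*=(\Gamma+o(1))p^2$, and $T\chi^*\to\nu\Gamma$.

\emph{The limit.} We use Lindeberg's replacement method. Fix $\gamma$. For $X\sim N(0,1)$ and $z>0$ let
\[
U(t,z)=\E\big(ze^{\sqrt tX-t/2}-\gamma\big)_+ ,
\]
so that $U(t,1)$ is the curve of $N(\sqrt t,1),N(0,1)$. Direct differentiation gives
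\[
2U_t=z^2U_{zz}=\frac{\gamma}{\sqrt t}\,\Phi'\Big(\frac{\log(z/\gamma)}{\sqrt t}-\frac{\sqrt t}2\Big)\ge0 .
\]
Fix $t_0>0$. For $t$ in a bounded subinterval of $[t_0,\infty)$, the functions $z^2U_{zz}$, $z^3U_{zzz}$ and $U_{tt}$ are therefore bounded uniformly in $z$. Also $U-z$ and $z(U_z-1)$ lie in $[-\gamma,0]$. It follows that
\[
U(t,zL)=U+zU_z\,(L-1)+\tfrac12z^2U_{zz}\,(L-1)^2+O(|L-1|^3),
\]
where $U$ and its derivatives on the right are evaluated at $(t,z)$. For $L\ge1/2$ this is Taylor's theorem, and for $L<1/2$ it holds because the remainder is bounded. Taking expectations and using \eqref{eq:third},
\begin{equation}\label{eq:step}
\E_QU(t,zL)=U\big(t+\chi(P,Q),z\big)+O(p^3),
\end{equation}
uniformly in $z$ and in the datasets.

Let $Z$ be the likelihood ratio of the transcript, which is the product of the one-round ratios. The curve of the transcript is $\E(Z-\gamma)_+$, with the expectation taken under the second sequence of datasets. Apply \eqref{eq:step} conditionally on the past, from round $T$ back to round $1$. Since $U$ increases in $t$,
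\[
\E U(t_0,Z)\le U(t_0+T\chi^*,1)+O(Tp^3).
\]
Repeating a single pair with $\chi(P,Q)\ge\chi^*-p^3$ attains this bound up to $O(Tp^3)$. Finally, $0\le U(t_0,z)-(z-\gamma)_+\le z\sqrt{e^{t_0}-1}$ and $\E Z=1$. Since $Tp^3\to0$, passing to the limit and then letting $t_0\to0$ gives $\delta_T^*(\epsilon)\to U(\nu\Gamma,1)$.
\end{proof}

\mypar{The add-remove constant} Let $c=-\langle\bx,\bv\rangle$ and let $\vartheta$ be the density of $N(0,\sigma^2)$ modulo $1$. Put $\Lambda(c)=\int_0^1\vartheta(y+c)^2/\vartheta(y)\,dy$, which is even in $c$. Integrating separately along $\bv$ and orthogonally to it gives
\[
\Gamma=\max_{0\le c\le1}\Big\{(1-\tau_0)\big(e^{(1-c^2)/\sigma^2}\Lambda(c)-1\big)+\tau_0\big(e^{(2+2c)/\sigma^2}-1\big)\Big\}.
\]
By the last step of the proof, composing the pair of \cite{Gan} gives a Gaussian limit with the constant
\[
\Gamma_{\mathrm G}=(1-\tau_0)(e^{1/\sigma^2}-1)+\tau_0(e^{4/\sigma^2}-1).
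\]
This takes the first term at its maximum $c=0$ and the second at its unique maximum $c=1$. The first term vanishes at $c=1$, so $\Gamma<\Gamma_{\mathrm G}$ for every $\sigma$ and every $\tau_0\in(0,1)$. By Poisson summation, $\Lambda=1+O(e^{-2\pi^2\sigma^2})$ for $\sigma\ge1$. At $\sigma=1$ and $\tau_0=0.01$ the maximizer is $c\approx0.029$, so the worst common examples are nearly orthogonal to $\bx$. There $\Gamma\approx1.767$ and $\Gamma_{\mathrm G}\approx2.237$, while the constant without truncation is $e-1\approx1.718$.

\mypar{Large noise} Let $\Pi$ be the projection orthogonal to $\bv$. As $\sigma\to\infty$, the two integrals in $\Gamma$, multiplied by $\sigma^2$, tend uniformly to $\|\Pi(\bx-\bx')\|_2^2$ and $\|\bx-\bx'\|_2^2$. Maximizing gives the following limits of $\sigma^2\Gamma$.
\begin{center}
\begin{tabular}{lccc}
\hline
Adjacency & No truncation & Bound of \cite{Gan} & Exact value\\
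\hline
Add-remove & $1$ & $1+3\tau_0$ & $1/(1-\tau_0)$ if $\tau_0\le1/2$, else $4\tau_0$\\
Zero-out & $1$ & $1+8\tau_0$ & $1$\\
Replace-one & $4$ & $4+12\tau_0$ & $4$\\
\hline
\end{tabular}
\end{center}
So for large noise, truncation has no leading-order privacy cost under zero-out or replace-one.

\subsection{Implementation of PLD Accounting}

Evaluating $\bar\delta(\epsilon)$ takes one maximization over a real variable $t$. Each inner maximum in \eqref{eq:bar} is attained at the feasible point nearest to $t^*$. For add-remove and zero-out, $t^*$ is given by \eqref{eq:tstar}. For replace-one, $\psi'=0$ is a quadratic equation in $e^{t/\sigma^2}$. All terms with $B-1-k\ge|t-t^*|$ equal $b_k\psi(t^*)$, so they can be summed with one evaluation of the binomial distribution function.

When Theorem~\ref{thm:large} applies, take the minimum of $\bar\delta$ and the bound in part (a), and then its greatest convex minorant as a function of $\gamma$. Since $\delta^*$ is convex in $\gamma$, the result lies between $\delta^*$ and $\bar\delta$. It is therefore the curve of a dominating pair that is never worse than that of \cite{Gan} and is within $A(M/\sqrt\lambda+2e^{-\lambda/8})$ of optimal. The method of \cite{DGKKM} converts either curve into a discrete privacy loss distribution (PLD) for numerical composition.

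Theorem~\ref{thm:comp} is a limit statement and is not itself a guarantee for finite $T$. Composing a single dominating pair need not attain that limit, because the worst configuration can depend on $\epsilon$. Bok \cite{Bok} studies this effect for fixed-size batches.

\begin{thebibliography}{DGKKM22}
\bibitem[BDLS20]{BDLS} Z. Bu, J. Dong, Q. Long and W. J. Su. Deep learning with Gaussian differential privacy. \emph{Harvard Data Science Review}, 2020.
\bibitem[Bok26]{Bok} J. Bok. Can R\'enyi accountants beat lossless accountants for DP-SGD? arXiv:2610.17120, 2026.
\bibitem[CGK+24]{CGK} L. Chua, B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sinha and C. Zhang. Scalable DP-SGD: Shuffling vs.\ Poisson subsampling. \emph{NeurIPS}, 2024.
\bibitem[CT06]{CT} T. M. Cover and J. A. Thomas. \emph{Elements of Information Theory}, second edition. Wiley, 2006.
\bibitem[DG26]{DG} A. Dong and A. Ganesh. Privacy amplification for BandMF via $b$-min-sep subsampling. arXiv:2602.09338, 2026.
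\bibitem[DGKKM22]{DGKKM} V. Doroshenko, B. Ghazi, P. Kamath, R. Kumar and P. Manurangsi. Connect the dots: Tighter discrete approximations of privacy loss distributions. \emph{PoPETs}, 2022.
\bibitem[DRS22]{DRS} J. Dong, A. Roth and W. J. Su. Gaussian differential privacy. \emph{Journal of the Royal Statistical Society, Series B}, 2022.
\bibitem[FMT26]{FMT} V. Feldman, A. McMillan and K. Talwar. Counting on dummies: Privacy amplification with observable counts and truncated batches. arXiv:2610.42139, 2026.
\bibitem[Gan25]{Gan} A. Ganesh. Tighter privacy analysis for truncated Poisson sampling. arXiv:2508.15089, 2025.
\bibitem[IMR14]{IMR} R. Impagliazzo, C. Moore and A. Russell. An entropic proof of Chang's inequality. \emph{SIAM Journal on Discrete Mathematics}, 2014.
\bibitem[LRKS24]{LRKS} C. J. Lebeda, M. Regehr, G. Kamath and T. Steinke. Avoiding pitfalls for privacy accounting of subsampled mechanisms under composition. arXiv:2405.20769, 2024.
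\bibitem[ZDW22]{ZDW} Y. Zhu, J. Dong and Y.-X. Wang. Optimal accounting of differential privacy via characteristic function. \emph{AISTATS}, 2022.
\end{thebibliography}

\end{document}
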